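# Lifetime of memory in a finite network of phase oscillators with slow Hebbian plasticity and weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forgetting in the Hebbian Kuramoto model of Seliger, Young, and Tsimring, with white noise of intensity $D$ in the phases, learning rate $\epsilon$, and learning strength $\alpha$. The number $N\ge2$ of oscillators is arbitrary but fixed, and $\epsilon$ and $D$ tend to zero at any relative rate. For equal natural frequencies, we prove that the lifetime $\tau$ of a stored pattern satisfies
$$\ln\tau\sim\frac{2\alpha(N-1)}{ND}+\frac{\alpha(1-\ln2)}{\epsilon}.$$
The proof rests on a sharp inequality for the unstable exponents of a Kuramoto network whose couplings form a correlation matrix. For pairwise distinct frequencies and every $\alpha$, we prove that all memories are temporary. Any state is erased in time $\exp[o(1/\epsilon D)]$, whereas spontaneous learning takes time at least $\exp(\mathrm{const}/\epsilon D)$. Every stationary distribution therefore concentrates on the uncoupled network, even when the noiseless system has stable synchronized clusters.

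## I. INTRODUCTION

Memories can last much longer than the synaptic changes that encode them. One proposed explanation is synaptic reentry reinforcement, in which the activity shaped by a set of synapses keeps rewriting those same synapses [1]. Seliger, Young, and Tsimring [2] built a minimal model of this loop by letting the couplings of a Kuramoto network [3] follow a slow Hebbian rule. They found many coexisting synchronized clusters, stored binary patterns in them, and observed numerically that a pattern survives weak noise. They closed by suggesting that the model points to a basic reason why synapses are much slower than neurons. This raises two questions. How much lifetime does the separation of time scales buy? And which of the coexisting states prevails in the end?

Later work on this model and its relatives has mostly been deterministic. It covers the role of the learning rate [4], gradient structure and phase locking [5–8], multicluster states [9,10], and the continuum limit [11]. Stochastic Hebbian oscillators were simulated in Ref. [12], and rehearsal by noise was studied for a different model in Ref. [13]. Transition times between locked states are understood in Kuramoto networks with fixed couplings [14,15].

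General large deviation theory treats weak noise at fixed $\epsilon$, or slow adaptation at fixed noise [16,17]. It expresses lifetimes through variational problems, here in $N(N-1)/2$ coupling variables. In multiscale systems the observed transition paths can also differ greatly from the weak-noise minimizers [18]. We know of no earlier determination of the lifetime, or of the state selected by noise, in the Hebbian network.

We answer both questions for fixed $N$ in the joint limit $\epsilon,D\to0$. For equal frequencies the logarithm of the lifetime is a *sum* $A/D+B/\epsilon$, with explicit constants that are bounded in $N$. For distinct frequencies, erasure is exponentially faster than spontaneous learning, whose exponent is of the order of the *product* $1/(\epsilon D)$. The network therefore ends up uncoupled, however strong the plasticity.

One ingredient is classical: a weakly perturbed system stays near an unstable equilibrium with a probability that decays at the sum of the unstable exponents [19,20]. The difficulty is to control all the equilibria that a plastic network can create for itself. These may be degenerate, and they depend on its whole past. Theorem 3 gives a sharp bound for all of them at once.

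Section II defines the model and states the main results. Section III explains the mechanism for two oscillators, and Section IV proves the bound on unstable exponents. Sections V and VI prove the two halves of the lifetime law. Section VII treats general frequencies, and Section VIII concludes.

## II. MODEL

We add independent standard Brownian motions $W_i$ to the phase equations of Ref. [2]:
$$d\phi_i=(\omega_i+F_i)\,dt+\sqrt{2D}\,dW_i,\qquad F_i=-\frac1N\sum_jK_{ij}\sin\phi_{ij},\tag{1}$$
$$\dot K_{ij}=\epsilon(\alpha\cos\phi_{ij}-K_{ij}).\tag{2}$$
Here $\phi_{ij}=\phi_i-\phi_j$. A *state* consists of $\phi\in\mathbb T^N$ and a symmetric matrix $K$ with $|K_{ij}|\le\alpha$. This compact set is forward invariant. The diagonal of $K$ has no effect and is set to $\alpha$.

The parameters $N\ge2$, $\alpha>0$, and $\omega_i$ are fixed. All limits are taken as $(\epsilon,D)\to(0,0)$, with no relation between the two. Constants $C$ never depend on $\epsilon$ or $D$, and constants $C_0$ depend only on $N$ and $\alpha$.

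Let $J$ be the all-ones matrix, and put $c_{ij}=\cos\phi_{ij}$ and $R=\alpha c-K$. We write $\langle K,K'\rangle=\sum_{i<j}K_{ij}K'_{ij}$ and $\|K\|^2=\langle K,K\rangle$, so $\|K\|=0$ describes the uncoupled network. With $\nabla$ and $\Delta$ acting on the phases, the generator is
$$\mathcal L=D\Delta+(\omega+F)\cdot\nabla+\epsilon\langle R,\partial_K\rangle .$$
The usual energy (cf. Refs. [6,7]) is $E=-\langle K,c\rangle/N+\|K\|^2/(2\alpha N)$. It satisfies
$$\nabla E=-F,\qquad \partial_KE=-R/(\alpha N).\tag{3}$$
The Jacobian $H=\partial F/\partial\phi$ is symmetric, and $\operatorname{tr}H_+$ denotes the sum of its positive eigenvalues.

A *stored pattern* is a state with $\phi_i\in\{0,\pi\}$ and $K=\alpha ss^T$, where $s_i=\cos\phi_i$. Up to a global sign, $s$ can be read from the signs of the couplings. Its *lifetime* $\tau$ is the first time that some $K_{ij}$ vanishes.

**Theorem 1.** *Let the natural frequencies be equal, and start from a stored pattern. Put*
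$$\Lambda=\frac AD+\frac B\epsilon,\qquad A=\frac{2\alpha(N-1)}N,\qquad B=\alpha(1-\ln2).$$

*(a) We have $(\ln\mathbb E\tau)/\Lambda\to1$, and $(\ln\tau)/\Lambda\to1$ in probability.*

*(b) Let $s'$ be $s$ with one entry reversed, and let $0<\rho<\alpha$. For every sufficiently large fixed $L$, the probability that $\|K-\alpha s's'^T\|\le\rho$ at some time before $L/\epsilon$ is $e^{-(1+o(1))\Lambda}$.*

Part (b) shows that the same exponent governs the complete replacement of the pattern by another one.

**Theorem 2.** *Put $\Lambda_1=1/\epsilon+1/(\epsilon^{1/3}D)$, which is $o(1/\epsilon D)$.*

*(a) For arbitrary frequencies and any $\rho>0$ there is $C$ such that, for small $\epsilon,D$, the mean time to reach $\|K\|\le\rho$ from any state is at most $e^{C\Lambda_1}$.*

*If the frequencies are pairwise distinct, there are $\gamma,\rho_0>0$ such that the following also hold for each $\rho\in(0,\rho_0]$ and small $\epsilon,D$.*

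*(b) From any state with $\|K\|\le\rho/2$, the probability of reaching $\|K\|=\rho$ by time $t$ is at most $(1+t)e^{-3\gamma\rho^2/(\epsilon D)}$.*

*(c) Every stationary distribution gives the set $\|K\|\ge\rho$ probability at most $e^{-\gamma\rho^2/(\epsilon D)}$. Moreover, for some $C'$, $\mathbb P(\|K(t)\|\ge\rho)\to0$ uniformly over initial states and times $t\ge e^{C'\Lambda_1}$.*

Theorem 2 needs neither a bound on $\alpha$ nor a nonresonance condition. By (c), the stationary mean frequencies $\omega_i+\mathbb EF_i$ converge to the natural ones.

Shifting $\phi_i$ by $\pi$ and reversing the couplings of oscillator $i$ is a symmetry of Eqs. (1) and (2). In proving Theorem 1 we may therefore pass to a rotating frame and assume
$$\omega=0,\qquad\phi(0)=0,\qquad K(0)=\alpha J.$$
Call $\phi$ *synchronous* if all phases coincide. We use two elementary facts.

* **(E1)** Phases at mutual distances less than $2\pi/3$ lie in an arc shorter than $2\pi/3$.
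* **(E2)** If all $K_{ij}>0$, a zero of $F$ whose phases lie in an open half circle is synchronous. Otherwise the leading oscillator would have $F_i<0$.

## III. TWO COUPLED OSCILLATORS

This section is informal and is not used in the proofs. For two identical oscillators, the difference $\psi=\phi_1-\phi_2$ obeys
$$d\psi=-K\sin\psi\,dt+2\sqrt D\,dW,\qquad\dot K=\epsilon(\alpha\cos\psi-K).$$
To bring $K$ from $\alpha$ to zero, the noise must keep $\psi$ away from $0$ for a time of order $1/\epsilon$. Opposing a force for that long has probability $\exp(-\mathrm{const}/\epsilon D)$.

There is a cheaper route. The noise first lifts $\psi$ to $\pi$, with probability about $e^{-\alpha/D}$. No force acts there, and the chance of staying is about $\exp(-\int K\,dt)$, independently of $D$. Meanwhile $K=\alpha(2e^{-\epsilon t}-1)$, which vanishes at $t=\epsilon^{-1}\ln2$. By then $\int K\,dt=\alpha(1-\ln2)/\epsilon$.

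If the frequencies differ and $K$ is small, the phase equation has no equilibrium at which to wait. Building up a coupling then requires opposing the drift throughout. This asymmetry underlies Theorem 2.

A large network has many more places to wait. It can split into groups, spread around the circle, or alternate among such configurations. We show next that none of these is cheaper.

## IV. MANY COUPLED OSCILLATORS – UNSTABLE EQUILIBRIA

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Each $c(\phi)$ is one, and so is any average of such matrices.

**Theorem 3.** *Let $K=\alpha[xJ+(1-x)\Gamma]$, where $\Gamma$ is a correlation matrix and $1/2<x\le1$. At every nonsynchronous zero of $F$,*
$$\operatorname{tr}H_+\ge\alpha(2x-1).$$

Equality holds, with $\Gamma=c(\phi)$, when one oscillator is opposite to all the others (see Step 5 in Section VI).

Testing $H$ on the vectors $\cos\phi$ and $\sin\phi$ is a standard device [21]. The closest general criteria exclude spurious stable states when a Laplacian of $K$ has condition number below $2$ [22,23]. For $\Gamma=ss^T$ with two equal groups and $N\ge4$, that number is $x/(2x-1)$, which requires $x>2/3$. We need the whole range $x>1/2$ and the exact size of the instability.

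*Proof.* Take $\alpha=1$ and put $z_j=e^{i\phi_j}$. Rotate the phases so that $r=N^{-1}\sum_jz_j\in[0,1)$. Set
$$\sigma=\sqrt{1-r^2},\qquad\nu=J-c,\qquad S=K-\operatorname{diag}\Big(\sum_jK_{ij}c_{ij}\Big).$$
The condition $F=0$ says that $Sz=0$. Also $NH=S-K\circ\nu$, where $\circ$ is the entrywise product. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1,\cos\phi,\sin\phi$. Then
$$N\operatorname{tr}H_+\ge N\operatorname{tr}\Pi H=\operatorname{tr}\Pi S-\operatorname{tr}[K(\nu\circ\Pi)].\tag{4}$$

*The first term.* Let $d=\sum_{i,j}(1+\Gamma_{ij})\nu_{ij}\ge0$. Since $\sum_{i,j}\nu_{ij}=N^2\sigma^2$,
$$\mathbf 1^TS\mathbf 1=\sum_{i,j}K_{ij}\nu_{ij}=(2x-1)N^2\sigma^2+(1-x)d>0 .$$
Let $f$ be the component of $\mathbf 1$ orthogonal to $\cos\phi$ and $\sin\phi$. These two vectors lie in the kernel of $S$, so $f^TSf=\mathbf 1^TS\mathbf 1$. In particular $f\ne0$. Furthermore $|f|^2\le|\mathbf 1-r\cos\phi|^2\le N\sigma^2$. Hence
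$$\operatorname{tr}\Pi S=\frac{f^TSf}{|f|^2}\ge N(2x-1)+\frac{(1-x)d}{N\sigma^2}.\tag{5}$$

*The second term.* Products of vectors are taken entrywise. For real $w$,
$$w^T(\nu\circ\Pi)w=|\Pi w|^2-|\Pi(wz)|^2 .$$
This vanishes at $w=\mathbf 1$, so $J$ contributes nothing.

Choose $a>b\ge0$ with $a^2+b^2=1$ and $2ab=r$, so that $a^2-b^2=\sigma$. Put $p_j=a-bz_j$ and $q_j=az_j-b$. Direct multiplication gives
$$|p_j|^2=1-r\cos\phi_j,\qquad p_j\bar p_k-q_j\bar q_k=\sigma(1-z_j\bar z_k),\qquad q_j\bar p_j=\cos\phi_j-r+i\sigma\sin\phi_j .$$
The vector $p$ lies in the complexified range of $\Pi$, and $|p|^2=N\sigma^2$. Therefore
$$\sigma\,w^T(\nu\circ\Pi)w=|\Pi(wp)|^2-|\Pi(wq)|^2\le|wp|^2-\frac{\big|\sum_jw_jq_j\bar p_j\big|^2}{N\sigma^2}.$$
Here $|wp|^2=N^{-1}\sum_{i,j}w_i^2\nu_{ij}$. With $m_0=\sum_jw_j$ and $m_1+im_2=\sum_jw_jz_j$,
$$\Big|\sum_jw_jq_j\bar p_j\Big|^2=(m_1-rm_0)^2+\sigma^2m_2^2=(m_0-rm_1)^2-\sigma^2w^T\nu w .$$
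Dropping the square $(m_0-rm_1)^2$, we obtain
$$N\sigma\,w^T(\nu\circ\Pi)w\le\sum_{i,j}(w_i^2+w_iw_j)\nu_{ij}.$$
Write $\Gamma$ as a sum of matrices $ww^T$ and add these inequalities. Since $\Gamma_{ii}=1$,
$$\operatorname{tr}[\Gamma(\nu\circ\Pi)]\le\frac d{N\sigma}\le\frac d{N\sigma^2}.$$
Inserting this and Eq. (5) into Eq. (4), the terms containing $d$ cancel. ∎

## V. STABILITY OF THE STORED PATTERN

**Proposition 1.** *In the setting of Theorem 1, $\mathbb P(\tau\le t)\le(1+t)e^{-(1-o(1))\Lambda}$, uniformly in $t\ge0$.*

*Proof.* We construct a function that does not increase on average away from the stored pattern, and that must reach roughly $e^\Lambda$ before time $\tau$. Fix $\eta\in(0,1/2)$. Small constants $u_0,\kappa,\delta,\theta,\beta$ are chosen in this order.

*The barrier.* At $K=\alpha J$ the force is $F_0=-\nabla U_0$, where
$$U_0=\frac\alpha N\sum_{i<j}(1-c_{ij}).$$
A critical point of $U_0$ either has $\sum_je^{i\phi_j}=0$ or consists of opposite groups of sizes $k$ and $N-k$. The critical values are $\alpha N/2$ and $2\alpha k(N-k)/N$. None lies in $(0,A)$.

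Choose $u_0>0$ so small that $U_0\le u_0$ implies all $c_{ij}>0$, and that there is a smooth function $g$ with
$$g=0\ \text{ on }[0,u_0],\qquad g=A':=(1-\eta)A\ \text{ on }[A-u_0,\infty),\qquad0\le g'\le1-\eta/2 .$$
On the *shell* $u_0\le U_0\le A-u_0$ the force $F_0$ does not vanish. We can thus choose $\kappa<\min(\eta,1/8)$ such that
$$F\neq0\ \text{ and }\ |F-F_0|\le\tfrac\eta8|F|\quad\text{on the shell, whenever all }|K_{ij}/\alpha-1|\le5\kappa .\tag{6}$$

*The weight of the pattern.* For $\delta\le\kappa$, let $\mathcal B$ be the set of $\phi$ with all $c_{ij}\ge1-\delta$. Introduce an auxiliary variable by
$$\dot x=\epsilon(1_{\mathcal B}(\phi)-x),\qquad x(0)=1 .$$
Integrate Eq. (2), and separate the times spent inside and outside $\mathcal B$. This gives a correlation matrix $\Gamma(t)$ with
$$|K_{ij}/\alpha-x-(1-x)\Gamma_{ij}|\le\delta .\tag{7}$$
Let $\mathcal Y$ be the compact set of triples $(\phi,K,x)$ with $1/2+\kappa\le x\le1$ that satisfy Eq. (7) for some $\Gamma$. On $\mathcal Y$ all $K_{ij}\ge\alpha\kappa$. Hence $x$ must reach $1/2+\kappa$ before time $\tau$. Also, Eq. (6) applies whenever $x\ge1-2\kappa$.

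Choose $\delta$ so small that $U_0\le u_0$ on $\mathcal B$, and that every nonsynchronous zero of $F$ in $\mathcal Y$ satisfies
$$\operatorname{tr}H_+\ge(1-\eta/2)\,\alpha(2x-1).\tag{8}$$
This is possible by compactness. Indeed, by (E2) such zeros lie in no open half circle, and this property passes to limits. Counterexamples with $\delta\to0$ would therefore contradict Theorem 3.

*The test function.* Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ for $x\le1-2\kappa$ and $\zeta=1$ for $x\ge1-\kappa$. Define
$$V=A'-\zeta(x)\,[A'-g(U_0)],\qquad I(x)=(1-\eta)\alpha\int_x^1\frac{2y-1}y\,dy .$$
Note that $I(1/2)=(1-\eta)B$.

For $\theta\le\eta/8$, take a smooth $h:\mathbb R\to[0,1-2\theta]$ with $h(\mu)=0$ for $\mu\le\theta$ and $h(\mu)=1-2\theta$ for $\mu\ge2\theta$. Put $m(\mu)=h(\mu)/\mu$, and define the smooth function $Q=F^Tm(H)F$.

Take a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\beta,\infty)$, and satisfies $|y\chi'(y)|\le\beta$. A slowly varying function of $\ln y$ will do. We take $\beta$ below the minimum of $|F|$ on the set in Eq. (6). Finally, set
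$$\Psi=V+\theta E-\tfrac12\chi(|F|)\,Q,\qquad G=\exp\Big(\frac\Psi D+\frac{I(x)}\epsilon\Big).$$
Including the motion of $x$ in the generator, we have $\mathcal LG/G=X/D+Y$, where
$$X=F\cdot\nabla\Psi+|\nabla\Psi|^2+\epsilon\langle R,\partial_K\Psi\rangle+\epsilon(1_{\mathcal B}-x)\,\partial_xV,$$
$$Y=\Delta\Psi+(1_{\mathcal B}-x)\,I'(x).$$

*Estimate of $X$.* Where $\nabla V=0$,
$$\nabla\Psi=-[\theta+\chi h(H)]F+e,\qquad|e|\le C\beta|F|,$$
with $C$ independent of $\beta$. The matrix in brackets has spectrum in $[\theta,1-\theta]$. For small $\beta$ it follows that $F\cdot\nabla\Psi+|\nabla\Psi|^2\le-\theta|F|^2/2$.

Where $\nabla V\ne0$, Eq. (6) holds and the cutoff vanishes nearby. With $p=\zeta g'(U_0)$,
$$\nabla\Psi=-(p+\theta)F-p(F_0-F).$$
Since $1-p-\theta\ge3\eta/8$,
$$F\cdot\nabla\Psi+|\nabla\Psi|^2\le\Big[-\frac{3\eta}8(p+\theta)+\frac{p\eta}8+\frac{p\eta^2}{64}\Big]|F|^2\le-\frac{\eta\theta}8|F|^2 .$$

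Next, Eq. (3) gives
$$\langle R,\partial_K\Psi\rangle\le-\frac{\theta\|R\|^2}{\alpha N}+C\|R\|\,|F|\le C|F|^2 .$$
The last term of $X$ can be positive only if $\phi\notin\mathcal B$, $x\ge1-2\kappa$, and $U_0\le A-u_0$. On the closure of this set $F$ does not vanish, by Eq. (6), (E1), and (E2). So this term is also at most $C\epsilon|F|^2$. Altogether, for small $\epsilon$,
$$X\le-\eta\theta|F|^2/16\quad\text{on }\mathcal Y.\tag{9}$$

*Estimate of $Y$.* The function $Y$ is bounded. At a zero of $F$, the function $V$ is locally constant in $\phi$, and
$$\Delta\Psi=-\theta\operatorname{tr}H-\operatorname{tr}[Hh(H)]\le-\operatorname{tr}H_++C_0\theta .$$
Let $\mathcal H$ be the part of $\mathcal Y$ where $\phi\in\mathcal B$ and $x\ge1-\kappa$. The zeros of $F$ in the closure of $\mathcal Y\setminus\mathcal H$ are of two kinds.

* Nonsynchronous zeros lie outside $\mathcal B$. There $-xI'=(1-\eta)\alpha(2x-1)$, so Eq. (8) gives $Y\le-\eta\alpha\kappa+C_0\theta$.
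* Synchronous zeros are interior to $\mathcal B$ and have $x\le1-\kappa$. There $Y\le(1-x)I'+C_0\theta\le-\alpha\kappa^2+C_0\theta$.

Choose $\theta$ so that both bounds are negative. Then $Y<0$ in a neighborhood of these zeros. On the rest of $\mathcal Y\setminus\mathcal H$, the force is bounded away from zero, so $X/D$ dominates $Y$ by Eq. (9). For small $\epsilon$ and $D$ we conclude that
$$\mathcal LG\le0\ \text{ on }\mathcal Y\setminus\mathcal H,\qquad\mathcal LG\le CG\ \text{ on }\mathcal H .$$

*End of the proof.* We may also require $\theta$ and $\beta$ to be so small that $|\Psi-V|\le\eta$. On $\mathcal H$, which contains the initial point, $V=0$ and $I\le\alpha\kappa$. Thus $G\le e^{C_0\eta\Lambda}$ there. At $x=1/2+\kappa$ we have $V=A'$ and $G\ge e^{(1-C_0\eta)\Lambda}$. Itô's formula, stopped when $x$ reaches $1/2+\kappa$, yields
$$\mathbb P(\tau\le t)\le(1+Ct)\,e^{-(1-2C_0\eta)\Lambda}.$$
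Since $\eta$ is arbitrary, the proposition follows. ∎

## VI. LOSS OF THE STORED PATTERN

We bound probabilities from below by steering. Add an adapted drift $u$ to Eq. (1) on a finite time interval, and call
$$\mathcal C=\frac1{4D}\,\mathbb E\int|u|^2dt$$
its *cost*. By Girsanov's theorem, the relative entropy of the steered path law with respect to the original one is at most $\mathcal C$ [24]. If an event has steered probability $q>0$, the data-processing inequality then gives
$$\mathbb P(\text{event})\ge\exp[-(\mathcal C+\ln2)/q].\tag{10}$$

In this section $\omega=0$, and "close" means within distance $D^{1/3}$. The three lemmas hold uniformly in the initial coupling $K_0$.

**Lemma 1 (moving).** *Let $\phi^*$ be a Lipschitz path of fixed duration $\ell>0$ with a fixed bound on its speed. If the phases start close to $\phi^*(0)$, then at time $\ell$ they are close to $\phi^*(\ell)$ with probability at least*
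$$\exp\Big[-\frac1{4D}\Big(\int_0^\ell|\dot\phi^*-F(\phi^*,K_0)|^2dt+o(1)\Big)\Big],$$
*uniformly over such paths.*

*Proof.* Steer so that $\xi=\phi-\phi^*$ obeys
$$d\xi=-\xi\,dt+\sqrt{2D}\,dW.\tag{11}$$
Then $u=\dot\phi^*-F(\phi^*,K_0)+O(|\xi|+\epsilon)$, and the steered probability tends to one. Apply Eq. (10). ∎

**Lemma 2 (waiting).** *Let $\phi^*$ be a configuration whose phase differences are all $0$ or $\pi$ modulo $2\pi$. Put*
$$K^*(y)=e^{-y}K_0+(1-e^{-y})\alpha c(\phi^*),\qquad H^*(y)=H(\phi^*,K^*(y)).$$
*Fix $L>0$. If the phases start close to $\phi^*$, then at time $L/\epsilon$ the state is close to $(\phi^*,K^*(L))$ with probability at least*
$$\exp\Big[-\frac1\epsilon\int_0^L\operatorname{tr}H^*_+\,dy-o(\Lambda)\Big].$$

*Proof.* Fix $\lambda>0$ and put $M=(H^{*2}+\lambda^2)^{1/2}$. Steer so that $\xi=\phi-\phi^*$ obeys
$$d\xi=-M(\epsilon t)\,\xi\,dt+\sqrt{2D}\,dW .$$
This process is Gaussian, with mean at most $D^{1/3}e^{-\lambda t}$ in norm. Its covariance solves $\dot\Sigma=-M\Sigma-\Sigma M+2D$, so
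$$\Sigma=D\,[M^{-1}+O(\epsilon+e^{-\lambda t})].$$
Since $c(\phi)-c(\phi^*)=O(|\xi|^2)$, the difference $K(t)-K^*(\epsilon t)$ is $O(D^{2/3})$ in every $L^p$ with $p<\infty$. The steered probability thus tends to one.

Because $F(\phi^*,K)=0$ for every $K$,
$$u=-(M+H^*)\xi+O(|\xi|^3+|\xi|\,\|K-K^*\|).$$
For an eigenvalue $\mu$ of $H^*$, let $\bar\mu=(\mu^2+\lambda^2)^{1/2}$. Then $(\bar\mu+\mu)^2/\bar\mu\le4\mu_++2\lambda$. Hence
$$\mathcal C\le\frac1\epsilon\int_0^L[\operatorname{tr}H^*_++N\lambda+o(1)]\,dy+O(D^{-1/3}).$$
Apply Eq. (10), and then let $\lambda\to0$. ∎

The next lemma lets us restart after a failed attempt, wherever the network has gone.

**Lemma 3 (settling).** *There is $L$ such that, from any state, $\|R\|\le\alpha/4$ occurs before time $L/\epsilon$ with probability at least $e^{-o(\Lambda)}$.*

*Proof.* Let $n=N(N-1)/2$. Perturb the initial state by $D(\xi,Z)$, where $(\xi,Z)$ has a fixed smooth density supported in the unit ball of $\mathbb R^N\times\mathbb R^n$. The resulting solution $(\tilde\phi,\tilde K)$ has a smooth density $f_t$, because Eqs. (1) and (2) generate a stochastic flow of diffeomorphisms. Its support stays in a fixed compact set.

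Consider the free energy $\mathcal F=\int(E+D\ln f_t)f_t$. The Fokker–Planck equation and Eq. (3) give
$$\dot{\mathcal F}=-\int|F-D\nabla\ln f_t|^2f_t-\frac\epsilon{\alpha N}\int\|R\|^2f_t+D\epsilon n .$$
(To justify the integrations by parts, use $\ln(f_t+a)$ and let $a\downarrow0$.) We have $\mathcal F(0)\le C+CD\ln(1/D)$, and $\mathcal F\ge-C$ by Jensen's inequality. Therefore
$$\frac\epsilon L\int_0^{L/\epsilon}\mathbb E\|\tilde R\|^2dt\le C(L^{-1}+D).$$
For large fixed $L$, with probability at least $1/2$, we thus have $\|\tilde R\|\le\alpha/8$ at some time in $[1,L/\epsilon]$. Fix a value of $(\xi,Z)$ for which the conditional probability is at least $1/2$.

Put $\phi=\tilde\phi-D(1-t)_+\xi$, and let $K$ solve Eq. (2) from the unperturbed $K_0$. This pair stays within $CD$ of $(\tilde\phi,\tilde K)$. It is therefore a steered trajectory from the given state, with $|u|\le CD$. Its cost is $O(D/\epsilon)=o(\Lambda)$, and Eq. (10) applies. ∎

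*Proof of Theorem 1.* Fix a small $\eta>0$. We claim that, from any state, some $K_{ij}$ is nonpositive within time $C/\epsilon$ with probability at least $e^{-(1+C_0\eta)\Lambda}$. We join five steps by the strong Markov property, and stop as soon as some $K_{ij}\le0$.

*Step 1.* Apply Lemma 3. As all $K_{ij}>0$, we then have $c_{ij}>-1/4$. By (E1), the phases lie in an arc shorter than $2\pi/3$. Place the origin in this arc.

*Step 2.* Move along $\dot\phi^*=F(\phi^*,K)-\eta\phi^*$, with $K$ frozen. The couplings pull the largest and smallest phases inward, so $|\phi^*|\le C_0e^{-\eta t}$. After time $\eta^{-1}\ln(1/\eta)$, go straight to $0$ in unit time. By Lemma 1, the probability is at least $e^{-C_0\eta/D}$.

*Step 3.* Wait at $0$ for time $\epsilon^{-1}\ln(1/\eta)$. Here $H^*$ is negative semidefinite, so Lemma 2 gives probability $e^{-o(\Lambda)}$. Afterwards $\|K-\alpha J\|\le C_0\eta$.

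*Step 4.* Let $v=e_1-\mathbf 1/N$, and move along $\phi^*=\psi(t)v$. On this line $F_0=-\alpha\sin\psi\,v$. Use $\dot\psi=\alpha\sin\psi$ from $\eta$ to $\pi-\eta$, and cover each of the two end intervals of $[0,\pi]$ in unit time. The integral in Lemma 1 is at most
$$4\alpha|v|^2\int_0^\pi\sin\psi\,d\psi+C_0\eta=4A+C_0\eta .$$

*Step 5.* Wait at $\pi v$ for time $L/\epsilon$, with $L\ge1$. If $K_0=\alpha J$, then $K^*_{1j}=k(y)=\alpha(2e^{-y}-1)$ for $j\ne1$, and the other couplings stay at $\alpha$. The eigenvalues of $H^*$ are $k$, $0$, and, $N-2$ times, $[k-(N-1)\alpha]/N\le0$. Thus
$$\int_0^L\operatorname{tr}H_+^*\,dy=\int_0^{\ln2}\alpha(2e^{-y}-1)\,dy=B,\qquad k(L)<0 .$$
The actual $K_0$ changes both the integral and the final couplings by at most $C_0\eta$. This proves the claim.

Repeating the attempt gives $\mathbb E\tau\le(C/\epsilon)e^{(1+C_0\eta)\Lambda}$. Together with Proposition 1 and Markov's inequality, this proves (a). For (b), the lower bound follows from Steps 4 and 5 with a long enough wait. The upper bound follows from Proposition 1, since $\ln(1/\epsilon)=o(\Lambda)$. ∎

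## VII. FORGETTING AND SPONTANEOUS LEARNING

For general frequencies the phase dynamics at frozen $K$ need not have equilibria, and we cannot classify its attractors. We use instead the identities
$$\frac d{dt}\|K\|^2=2\epsilon\big(\alpha\langle K,c\rangle-\|K\|^2\big),\qquad\operatorname{div}F=-\frac2N\langle K,c\rangle .\tag{12}$$
They say that the couplings are reinforced exactly to the extent that the phase flow contracts volume. No flow on a torus contracts volume everywhere.

*Proof of Theorem 2(a).* Put $\ell=\epsilon^{-2/3}$, and divide time into blocks of length $1+\ell$. Let $K_0$ be the coupling at the start of a block.

The time-$\ell$ map of $\dot\phi=\omega+F(\phi,K_0)$ is a diffeomorphism of $\mathbb T^N$. Its Jacobian determinant $\exp\int\operatorname{div}F\,dt$ has mean one. By Eq. (12), some orbit $\phi^*$ therefore satisfies
$$\int_0^\ell\langle K_0,c(\phi^*)\rangle\,dt\le0 .$$
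This is a closed condition, so the orbit can be chosen measurably in $K_0$.

The reference path for the block goes straight from the current phases to the start of this orbit in unit time, and then follows the orbit. Steer the deviation $\xi$ from this path by Eq. (11), so that $\mathbb E|\xi|^2\le ND$. During the first unit of time $|u|\le C(1+|\xi|)$, and afterwards $|u|\le C(|\xi|+\epsilon\ell)$. One block costs at most
$$C(D^{-1}+\ell+\epsilon^2\ell^3D^{-1})\le C(D^{-1}+\ell).$$
By Eq. (12), the coupling $K_1$ at the end of the block satisfies, conditionally on the past,
$$\mathbb E\|K_1\|^2\le(1-2\epsilon\ell)\|K_0\|^2+C\epsilon\ell\,(\ell^{-1}+\epsilon\ell+\sqrt D).$$

After $\lceil L/(\epsilon\ell)\rceil$ blocks we have $\mathbb E\|K\|^2\le Ce^{-2L}+o(1)$, at total cost at most $CL\Lambda_1$. For large fixed $L$, the steered probability of $\|K\|\le\rho$ is at least $1/2$. By Eq. (10), the true probability is at least $e^{-C\Lambda_1}$, from any state. Repeating the attempt proves (a). ∎

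*Proof of Theorem 2(b).* We correct $\|K\|^2$ by the perturbed test function method [25]. The special feature here is that the second-order corrector is explicit and has no small divisors. Define
$$Y_1=\sum_{i<j}\frac{K_{ij}\sin\phi_{ij}}{\omega_i-\omega_j},\qquad Y_2=\frac{|\nabla Y_1|^2}{2N}.$$
Then $\omega\cdot\nabla Y_1=\langle K,c\rangle$. Taking the gradient gives $(\omega\cdot\nabla)\nabla Y_1=NF$, and so $\omega\cdot\nabla Y_2=F\cdot\nabla Y_1$. It follows that
$$(\omega+F)\cdot\nabla(Y_1-Y_2)=\langle K,c\rangle+O(\|K\|^3).$$
Put $\Phi=\|K\|^2-2\alpha\epsilon(Y_1-Y_2)$. By Eq. (12),
$$\mathcal L\Phi\le-2\epsilon\|K\|^2+C\epsilon(\|K\|^3+\epsilon+D),\qquad|\nabla\Phi|\le C\epsilon\|K\| .$$
Let $Z=\exp[6\gamma\Phi/(\epsilon D)]$. If $\gamma$ and $\rho_0$ are small, then for $\|K\|\le\rho_0$,
$$\frac{\mathcal LZ}Z=\frac{6\gamma}{\epsilon D}\mathcal L\Phi+\frac{36\gamma^2}{\epsilon^2D}|\nabla\Phi|^2\le\frac{6\gamma}D\big[-\|K\|^2+C(\epsilon+D)\big].$$
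The right side is positive only where $\Phi=O(\epsilon+D)$. Thus $\mathcal LZ\le e^{o(a)}$ for $\|K\|\le\rho_0$, where $a=\gamma\rho^2/(\epsilon D)$. Initially $Z\le e^{(3/2+o(1))a}$, whereas $Z\ge e^{(6-o(1))a}$ at $\|K\|=\rho$. Itô's formula, stopped at $\|K\|=\rho$, proves (b). ∎

*Proof of Theorem 2(c).* Apply (a) with $\rho/2$, and then apply (b) from the first time that $\|K\|\le\rho/2$. For every initial state,
$$\mathbb P(\|K(t)\|\ge\rho)\le\frac{e^{C\Lambda_1}}t+(1+t)e^{-3a}.$$
By the Markov property, the bound obtained at time $t$ also holds at all later times. It therefore holds for every stationary distribution. Since $\Lambda_1=o(a)$, the choices $t=e^{3a/2}$ and $t=e^{2C\Lambda_1}$ give the two assertions. ∎

## VIII. CONCLUSION

Theorem 1 gives a quantitative form to the suggestion of Ref. [2] about time scales. If learning were instantaneous, with $K=\alpha c$, identical oscillators would diffuse in the potential $U_0(2\phi)/4$, whose lowest barrier is $A/4$. Slow learning raises this barrier to $A$ and adds the term $\alpha(1-\ln2)/\epsilon$ to the exponent. Reentry thus turns a synaptic decay time $1/\epsilon$ into a lifetime exponential in $1/\epsilon$. Enlarging the network leaves the new term unchanged and at most doubles the barrier.

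Theorem 2 shows the limits of this protection. With distinct frequencies, the synchronized clusters of the noiseless model are at best metastable under weak noise and slow learning. In particular, in the bistable two-oscillator regime of Ref. [2], it is the desynchronized state that prevails as $\epsilon,D\to0$.

All of these results concern fixed $N$ and noise in the phases. We have not treated limits in which $N$ grows with $1/\epsilon$ or $1/D$. For unequal frequencies we have not found the exact lifetime. Theorem 2(a) bounds its logarithm by $C/\epsilon$ when $\epsilon\le D^{3/2}$, and we do not know whether the factor $\epsilon^{-1/3}$ is needed otherwise.

## REFERENCES

[1] E. Shimizu, Y.-P. Tang, C. Rampon, and J. Z. Tsien, Science **290**, 1170 (2000).

[2] P. Seliger, S. C. Young, and L. S. Tsimring, Phys. Rev. E **65**, 041906 (2002); arXiv:nlin/0110044.

[3] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

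[4] R. K. Niyogi and L. Q. English, arXiv:0908.4220.

[5] S.-Y. Ha, S. E. Noh, and J. Park, SIAM J. Appl. Dyn. Syst. **15**, 162 (2016).

[6] A. Gushchin, E. Mallada, and A. Tang, IEEE Trans. Netw. Sci. Eng. **3**, 240 (2016).

[7] J. C. Bronski, Y. He, X. Li, Y. Liu, D. R. Sponseller, and S. Wolbert, arXiv:1611.09941.

[8] J. Yoon and C. Kuehn, arXiv:2602.11981.

[9] R. Berner, E. Schöll, and S. Yanchuk, arXiv:1809.00573.

[10] P. Feketa, A. Schaum, and T. Meurer, arXiv:1912.03922.

[11] R. Cestnik and E. A. Martens, arXiv:2407.03433.

[12] A. Isakov and L. Mahadevan, arXiv:1404.2328.

[13] Y. Wei and A. A. Koulakov, arXiv:1205.7085.

[14] L. DeVille, Nonlinearity **25**, 1473 (2012).

[15] N. Berglund, G. S. Medvedev, and G. Simpson, arXiv:2412.15136.

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).

[17] Y. Kifer, Mem. Amer. Math. Soc. **201**, no. 944 (2009).

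[18] R. Börner *et al.*, Phys. Rev. Research **6**, L042053 (2024).

[19] Y. Kifer, Israel J. Math. **70**, 1 (1990).

[20] G. Di Gesù and M. Mariani, SIAM J. Math. Anal. **49**, 3048 (2017).

[21] S. Ling, R. Xu, and A. S. Bandeira, SIAM J. Optim. **29**, 1879 (2019).

[22] F. Rakoto Endor and I. Waldspurger, arXiv:2411.03103.

[23] A. D. McRae, arXiv:2503.18801.

[24] C. Léonard, "Girsanov theory under a finite entropy condition," in *Séminaire de Probabilités XLIV* (Springer, 2012).

[25] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984).
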